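# Identifying Direct Causes of an Intervened Target That Is Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target variable is intervened through its coefficients, the invariant matching property can be used to find its causal parents from labeled multi-environment data. We ask whether the target has to be measured at all. For acyclic linear models, it does not. The covariance matrices of the features in any three distinct environments determine the parents, under arbitrary hidden confounding and without faithfulness or genericity. Two environments can fail, and we characterize when. We then determine the minimax sample size and attain it in polynomial time. Not observing the target costs an additive term that is free of the dimension. Under hidden confounding, observing the target does not improve the rate at all.

**Index Terms.** Causal parents, hidden target, linear models, identification, minimax rates.

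## 1. Introduction

Data from several environments can reveal the direct causes $PA(Y)$ of a target $Y$ among features $X\in\mathbb R^d$. Invariant causal prediction [1] does this when the mechanism of $Y$ stays fixed. Du, Xiang and Soloveychik [2] treat the opposite case, in which only the coefficients of $Y$ change. Their method rests on the invariant matching property (IMP) of [3], which matches a regression of $Y$ with a regression of one feature $X_k$ on other features $X_R$. The parents are then read off from the sets $R$, that is, from the side of the match that does not involve $Y$.

This raises the question of *whether the direct causes of an intervened target can be found without ever observing it, and at what cost in samples*. The answer is not obvious: once $Y$ is marginalized out, a parent of $Y$ and a co-parent of a child of $Y$ both look like parents of that child. Section 3 shows that three distinct environments always suffice. Section 4 gives a polynomial-time procedure, and Section 5 proves that it is minimax optimal. Suppose that each parent's coefficient changes by at least $\rho$, and that any two environments have coefficient vectors at least $\tau\le\rho$ apart. In well-conditioned models, the optimal number of samples per environment has the following order.

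| | no confounding | hidden confounding |
|---|---|---|
| $Y$ observed | $\rho^{-2}\log d$ | $\rho^{-2}(\log d+\tau^{-2})$ |
| $Y$ never observed | $\rho^{-2}(\log d+\tau^{-2})$ | $\rho^{-2}(\log d+\tau^{-2})$ |

No sparsity is imposed on the graph among the features, and the number of parents need not be known.

## 2. Background and Problem Formulation

### A. Invariant Matching Property

For environments $e\in\mathcal E$, consider
$$X^e=\alpha Y^e+BX^e+\varepsilon_X^e,\qquad Y^e=(\beta^e)^\top X^e+\varepsilon_Y^e. \tag{1}$$
Let $P=PA(Y)$ be the union of the supports of the $\beta^e$. The induced graph is acyclic. The noise vector $(\varepsilon_X^e,\varepsilon_Y^e)$ has the same law in all environments up to a shift, with covariance $\Omega\succ0$. In [2] its entries are independent. We allow any $\Omega$, which covers arbitrary hidden confounding, and call the model *unconfounded* if $\Omega$ is diagonal. We keep the two conditions of [2].

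**Assumption 1.** $Y$ has a child, and for each $j\in P$ the coefficient $\beta_j^e$ is not constant in $e$.

A tuple $(k,R,S)$ satisfies the IMP if the linear predictor of $Y$ from $X_S$ equals $\lambda$ times the linear predictor of $X_k$ from $X_R$, plus a linear function of $X$, with neither $\lambda$ nor that function depending on $e$. By [2, Theorem 1], if $P\subseteq S$ and $\lambda\ne0$ is identifiable, then $P\subseteq R$. The resulting voting procedure uses labels, tests exponentially many tuples, and has no finite-sample guarantee.

### B. Differences of Covariance Matrices

Several methods exploit such differences, including backShift [4], which keeps all coefficients fixed. Squires et al. [5] use the fact that a single-node intervention changes the precision matrix by rank at most two. The closest algebraic step is due to Li [6], who intervenes on the noise of known, observed nodes. He factors a covariance difference as $am^\top+ma^\top$, obtains two candidates for $a$, and intersects candidates across experiments. We use the same factorization. What is new in Section 3 is that, under (1), the second factor encodes the parents of a hidden node and a third environment always removes the ambiguity. Yang et al. [7] allow latent intervention targets, but seek the targets rather than their parents.

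The closest finite-sample result we know is that of Ghoshal, Bello and Honorio [8]. They recover changed edges from $O(q^2\log d)$ samples at fixed signal strength, where $q$ bounds the number of nonzero entries in certain precision differences. They allow many changed nodes, which we do not. However, they need all variables observed, no confounding, incoherence and a faithfulness-type margin.

### C. Problem Formulation

We observe only $X^e$, and write $\Sigma^e=\operatorname{Cov}(X^e)$. Let $a=(I-B)^{-1}\alpha$ be the vector of total effects of $Y$. Then $a\neq0$ by Assumption 1, and $a_P=0$ by acyclicity. Put
$$\delta^{eh}=\beta^h-\beta^e,\qquad \Delta^{eh}=\Sigma^h-\Sigma^e.$$
The norm $\|\cdot\|$ is the Euclidean or operator norm.

For finite samples, we take $\mathcal E=\{1,2,3\}$ and $n$ independent observations per environment.

**Definition 1.** The class $\mathcal C(d,\rho,\tau,M)$ consists of the models (1) such that:

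1. $\operatorname{Cov}(X^e,Y^e)$ has eigenvalues in $[1/M,M]$, and every unit-norm linear combination of the centered $(X^e,Y^e)$ has sub-Gaussian norm at most $M$;
2. $\|a\|_\infty=1$ and $\|a\|\le M$;
3. $\max_{e,h}|\delta_j^{eh}|\ge\rho$ for all $j\in P$, and $\|\delta^{eh}\|\ge\tau>0$ for all $e\ne h$.

Conditions 2 and 3 quantify Assumption 1 and the distinctness of the environments. In particular, $Y$ has an effect of order one on some unknown feature.

## 3. Identifiability

Center the noise and put $U=(I-B)^{-1}\varepsilon_X$. For $\beta$ supported on $P$, define $X(\beta)=U+a(\beta^\top U+\varepsilon_Y)$. Since $a_P=0$, the centered $X^e$ has the law of $X(\beta^e)$, and for $\delta$ supported on $P$,
$$X(\beta+\delta)=X(\beta)+a\,\delta^\top X(\beta). \tag{2}$$

**Lemma 1.** With $\delta=\delta^{eh}$, we have $\Delta^{eh}=a(m^{eh})^\top+m^{eh}a^\top$, where
$$m^{eh}=\Sigma^e\delta+\tfrac12(\delta^\top\Sigma^e\delta)\,a=\tfrac12(\Sigma^e+\Sigma^h)\,\delta. \tag{3}$$
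In particular, $m_P^{eh}=\Sigma^e_{PP}\delta_P$, so $a$ and $m^{eh}$ are linearly independent if $\delta\ne0$.

*Proof.* Taking covariances in (2) gives the factorization with the first expression in (3). Since $a^\top\delta=0$, it follows that $\Delta^{eh}\delta=(\delta^\top\Sigma^e\delta)a$, which gives the second. The last claim uses $a_P=0$. ∎

Thus $x^\top\Delta^{eh}x=2(a^\top x)((m^{eh})^\top x)$. One pair of environments determines the lines spanned by $a$ and $m^{eh}$, but does not say which is which. The quadratic term in (3) settles this as soon as there is a third environment.

**Theorem 1.** Let Assumption 1 hold, and suppose that $\beta^1,\beta^2,\beta^3$ are distinct. Then:

1. Up to scale, $a^\top x$ is the only common linear factor of $x^\top\Delta^{12}x$ and $x^\top\Delta^{13}x$.
2. Take any $k$ with $a_k\ne0$, and let $R=\{j:a_j=0\}$. From environment $e$ to environment $h$, the least squares coefficients of $X_k$ on $X_R$ change by $a_k\delta_R^{eh}$.

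Hence $(\Sigma^e)_{e\in\mathcal E}$ determines $P$, and determines all the $\delta^{eh}$ up to one common factor.

*Proof.* By unique factorization, a second common factor would force $m^{13}=t\,m^{12}$ for some $t$. The coordinates in $P$ then give $\delta^{13}=t\delta^{12}$. Substituting into (3) leaves
$$\tfrac12(t^2-t)\,\big((\delta^{12})^\top\Sigma^1\delta^{12}\big)\,a=0.$$
So $t\in\{0,1\}$, which means $\beta^3=\beta^1$ or $\beta^3=\beta^2$, a contradiction.

For the second claim, note that $P\subseteq R$. By Lemma 1, $\Sigma_{RR}^e$ is invariant and $\Delta^{eh}_{Rk}=a_k\Sigma^e_{RR}\delta_R^{eh}$.

By Assumption 1, $P$ is the union of the supports of the $\delta^{eh}$. Finally, $\Sigma^1,\Sigma^2,\Sigma^3$ are distinct. Any other model with these covariances therefore also has three distinct coefficient vectors, and the same formulas apply to it. ∎

The second claim is a version of the "second matching property" of [3]. The first claim is what lets us choose $(k,R)$ without labels. Two environments are often enough, but not always.

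**Proposition 1.** Let $\mathcal E=\{1,2\}$ and let Assumption 1 hold with $P\neq\emptyset$. Put $\bar\Sigma=(\Sigma^1+\Sigma^2)/2$, $m=m^{12}$ and $\delta'=\bar\Sigma^{-1}a$. There is another model satisfying Assumption 1, with the same covariances and a different parent set, if and only if $m$ and $\delta'$ have disjoint supports.

*Proof.* By unique factorization, the effect vector of another model is proportional to $a$ or to $m$. In the first case, (3) gives the same parents. In the second, (3) shows that its coefficient difference is proportional to $\delta'$, and acyclicity forces disjoint supports.

Conversely, suppose the supports are disjoint. Take $B=0$, $\alpha=m$ and coefficient vectors $0$ and $\delta'$. Take independent noises with $\operatorname{Var}\varepsilon_Y=\sigma^2$ and $\operatorname{Cov}\varepsilon_X=\Sigma^1-\sigma^2mm^\top$, for small $\sigma>0$. This model is acyclic and its first covariance is $\Sigma^1$. From $m^\top\delta'=0$ and $\Sigma^1=\bar\Sigma-\Delta^{12}/2$ we get
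$$\Sigma^1\delta'=a-\tfrac12(a^\top\delta')m,\qquad \delta'^\top\Sigma^1\delta'=a^\top\delta'.$$
So its vector (3) equals $a$, and its second covariance is $\Sigma^2$. Its parent set differs from $P$, because $a^\top\delta'>0$ while $a_P=0$. ∎

For example, consider the Gaussian chain $X_1\to Y\to X_2$ with $\beta_1^e=\pm\rho$, with $X_2=Y+\varepsilon_2$, and with both features of unit variance. It cannot be distinguished from the reversed chain.

**Remark 1.** Theorem 1 fails in two natural enlargements of (1), for any number of distinct environments. First, if $\operatorname{Var}\varepsilon_Y$ may also change, the chain and its reversal both produce unit variances and an arbitrary correlation in each environment. Second, with two targets, let $X_{\{1,2\}}$ be standard normal, $Y=\frac12O^eX_{\{1,2\}}+\varepsilon_Y$ and $X_{\{3,4\}}=Y+\varepsilon'$. Here $O^e$ is any rotation and both noises have covariance $\frac38I$. The reversed model with $(O^e)^\top$ gives the same law of $X$.

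## 4. Algorithm

The procedure estimates both factors of one covariance difference, selects a parent set for each, and then decides between the two. It uses $\rho$, $M$ and a small constant $\kappa$ that depends only on $M$.

First replace disjoint pairs of observations by $(X-X')/\sqrt2$. This centers the data and preserves the model and its covariances. Split the result into four folds with $N=\lfloor n/8\rfloor$ observations per environment. Step $i$ uses fold $i$, and hats denote sample covariances on the current fold. If a step is undefined, return $\emptyset$.

1. **Screening.** Let $S=\{j:\max_{i,e,h}|\hat\Delta_{ij}^{eh}|\ge\rho/(8M)\}$. Choose the pair of environments that maximizes $\min\{\lambda_{\max},-\lambda_{\min}\}$ of $\hat\Delta^{eh}_{SS}$. Relabel it $(1,2)$ and call the maximum $g$. Let $Q\in\mathbb R^{d\times2}$ contain the top and bottom unit eigenvectors of $\hat\Delta_{SS}^{12}$, padded with zeros.

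2. **Factoring.** Let $\hat t_\pm$ be the roots of $(1,t)\,Q^\top\hat\Delta^{12}Q\,(1,t)^\top=0$. The two candidates are $z_\pm=\hat\Delta^{12}Q(1,\hat t_\pm)^\top$.

3. **Selection.** Draw $E_1,\dots,E_N$ independently and uniformly from $\{1,2,3\}$, and let $X_i$ be the $i$th observation of environment $E_i$. For each candidate $z$, put $k=\arg\max_j|z_j|$ and $R=\{j:|z_j|\le\sqrt\kappa\rho\}$. Form the responses
$$W_i=X_{ik}\,\big(3\cdot\mathbb 1\{E_i=e\}-1\big)_{e=1}^3\in\mathbb R^3 .$$
Start from $T=\emptyset$ and repeat $\lceil\log_2d\rceil+1$ times:
$$\hat\Theta\in\arg\min_{\Theta\in\mathbb R^{R\times3}}\ \frac1{2N}\sum_i\|W_i-\Theta^\top X_{iR}\|^2+\nu\sum_{j\in R\setminus T}\|\Theta_j\|,\qquad T\leftarrow\{j:\|\hat\Theta_j\|\ge\rho/4\}.$$
Here $\Theta_j$ is row $j$ and $\nu=\kappa^{1/3}\rho$. Call the final sets $\hat P_\pm$. Replace any set larger than $g^2/(\kappa\rho^2)$ by $\emptyset$.

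4. **Orientation.** Restrict all vectors and matrices to $J=S\cup\hat P_+\cup\hat P_-$. Let $\hat t$ minimize $\|\hat\Delta^{13}-t\hat\Delta^{12}\|$, and put $K=\hat\Delta^{13}-\hat t\hat\Delta^{12}$. Write $\Pi_z$ for the orthogonal projection onto $z^\perp$. Return the set whose candidate has the smaller $\|\Pi_zK\Pi_z\|$.

The iteration in Step 3 is a group version of Zhang's multi-stage convex relaxation [9]. The whole procedure needs only matrix computations and $O(\log d)$ convex programs.

If $Y$ is observed and the model is unconfounded, we use a variant. Append $Y$ to the features as coordinate $0$, and run Steps 1–3. In Step 4, return the set whose candidate has the larger value of $|((\hat\Sigma^1_{JJ}+\hat\Sigma^2_{JJ})^{-1}z_J)_0|$.

## 5. Sample Complexity

### A. Upper Bounds

**Theorem 2.** For every $M$ there are $\kappa,C>0$ such that the following holds for every model in $\mathcal C(d,\rho,\tau,M)$. Without observing $Y$, the procedure returns $P$ with probability at least $0.9$ if
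$$n\ge C\rho^{-2}(\log d+\tau^{-2}).$$
If $Y$ is observed and the model is unconfounded, the variant does so if $n\ge C\rho^{-2}\log d$.

Below, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$, and not on $\kappa$. "Sub-Gaussian" means sub-Gaussian norm $\lesssim1$. We use three standard facts. Unless stated otherwise, each holds with probability at least $0.999$.

- **(T1)** Fix $O(d^2)$ products of two sub-Gaussian variables, and let $N\ge\log d$. Their averages over $N$ independent copies are all within $O(\sqrt{\log d/N})$ of their means [10, Lemma 2.7.7 and Corollary 2.8.3].
- **(T2)** Let $\mathbf A$ have $\ell$ i.i.d. centered sub-Gaussian rows in $\mathbb R^p$, whose covariance $\Sigma$ has eigenvalues $\asymp1$. Then $\|\mathbf A\|\lesssim\sqrt\ell+\sqrt p+t$ with probability at least $1-2\exp(-t^2)$. If $p\le\ell$, then $\|\mathbf A^\top\mathbf A/\ell-\Sigma\|\lesssim\sqrt{p/\ell}$ [10, Theorem 4.6.1].
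- **(T3)** If $\mathbf A$ is such a matrix of size $N\times d$ and $N/\log d$ is large enough, then $\|\mathbf Av\|^2/N\ge c\|v\|^2-C(\log d/N)\|v\|_1^2$ for all $v$ [11, Lemma 1].

Let $s=|P|$ and $D=\max_{e,h}\|\delta^{eh}\|$, and let $k_0$ be any index with $|a_{k_0}|=1$. Lemma 1 gives $\Delta^{eh}_{Pk_0}=\pm m_P^{eh}$ and $\|m_P^{eh}\|\ge\|\delta^{eh}\|/M$. Together with Definition 1, this yields
$$\rho\le D\le M^2,\qquad s\rho^2\le3D^2,\qquad \|m^{eh}\|\lesssim D,\qquad\|\Delta^{eh}\|_F\lesssim D. \tag{4}$$

The next lemma is a quantitative form of Theorem 1. It is the source of the term $(\rho\tau)^{-2}$.

**Lemma 2.** If $J\supseteq P\cup\{k_0\}$ and $\|\delta^{12}\|\gtrsim D$, then
$$\eta:=\min_t\|m_J^{13}-t\,m_J^{12}\|\gtrsim D\tau,$$
and the minimizer satisfies $|t|\lesssim1$.

*Proof.* The minimizer obeys $|t|\le\|m_J^{13}\|/\|m_J^{12}\|\lesssim1$. Put $r=\delta^{13}-t\delta^{12}$ and $q(v)=v^\top\Sigma^1v$. By (3),
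$$m^{13}-tm^{12}=\Sigma^1r+\tfrac12\big(q(\delta^{13})-t\,q(\delta^{12})\big)a.$$
The coordinates in $P$ give $\|r\|\le M\eta$. Coordinate $k_0$ then gives $|q(\delta^{13})-t\,q(\delta^{12})|\lesssim\eta$. Also $|q(\delta^{13})-t^2q(\delta^{12})|\lesssim\|r\|\lesssim\eta$. Hence
$$|t|\,|1-t|\,D^2\lesssim\eta .$$
If $M\eta\ge\tau/2$, we are done by (4). Otherwise $\|r\|<\tau/2$. Since $t\delta^{12}=\delta^{13}-r$ and $(1-t)\delta^{12}=r-\delta^{23}$, both $|t|$ and $|1-t|$ are at least $\tau/(2D)$. One of them is also at least $1/2$, which proves the claim. ∎

*Proof of Theorem 2.* Choose $C$ so that $N\ge\kappa^{-2}\rho^{-2}\log d$ and, for the first claim, $N\ge(\kappa\rho\tau)^{-2}$. Then
$$\sqrt{\log d/N}\le\kappa\rho,\qquad s\log d/N\lesssim\kappa^2. \tag{5}$$
In each step we condition on the earlier folds. We use fewer than $100$ random events, each failing with probability at most $0.001$, and we take $\kappa$ small enough throughout.

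**Step 1.** By (T1), all entries of all $\hat\Delta^{eh}$ have error at most $\rho/(16M)$. So $S$ lies in the deterministic set
$$S^*=\{j:\max_{i,e,h}|\Delta^{eh}_{ij}|\ge\rho/(16M)\}.$$
By (4), $|S^*|\lesssim D^2/\rho^2$. Applying (T2) on $S^*$ gives $\|(\hat\Delta^{eh}-\Delta^{eh})_{SS}\|\lesssim\kappa D$.

Consider a pair with $\|\delta^{eh}\|=D$, and write $m=m^{eh}$, so that $\|m_P\|\ge D/M$. If $j\in P$ and $|m_j|\ge\rho/(4M)$, then both $j$ and $k_0$ belong to $S$. The other coordinates of $m_P$ have total norm at most $\sqrt s\rho/(4M)<D/(2M)$. Therefore $k_0\in S$ and $\|m_{P\cap S}\|\ge D/(2M)$.

The extreme eigenvalues of $\Delta^{eh}_{SS}$ are $a_S^\top m_S\pm\|a_S\|\|m_S\|$. The product of their absolute values is
$$\|a_S\wedge m_S\|^2:=\sum_{i<j\text{ in }S}(a_im_j-a_jm_i)^2\ \ge\ \|m_{P\cap S}\|^2\gtrsim D^2 .$$
Both are $O(D)$ in absolute value, so both are $\asymp D$ in absolute value. By Weyl's inequality $g\asymp D$, and the selected pair has the same eigenvalue property. From now on write $m=m^{12}$, $\delta=\delta^{12}$ and $\Delta=\Delta^{12}$. We have shown that
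$$\|a_S\wedge m_S\|\gtrsim D,\qquad\text{and hence}\qquad \|\delta\|\gtrsim D. \tag{6}$$

**Step 2.** Let $G=Q^\top\Delta Q$. By Step 1, $G_{11}\asymp D$, $-G_{22}\asymp D$ and $|G_{12}|\lesssim\kappa D$. By (T1), all entries of $(\hat\Delta-\Delta)Q$ and of $Q^\top\hat\Delta Q-G$ are $O(\kappa\rho)$. The quadratic formula shows that $(1,t)G(1,t)^\top$ has two distinct real roots $t_\pm=O(1)$, and that $|\hat t_\pm-t_\pm|\lesssim\kappa\rho/D$.

For $y=Q(1,t)^\top$, this quadratic equals $2(a^\top y)(m^\top y)$. So one root gives $a^\top y=0$ and $\Delta y=\theta a$. The other gives $m^\top y=0$ and $\Delta y=\theta'm$. In both cases $\|\Delta y\|\lesssim D$ and $\|(\Delta y)_S\|\ge\|G(1,t)^\top\|\gtrsim D$. The candidates can therefore be named $z$ and $z'$ so that
$$\|z-\theta a\|_\infty\lesssim\kappa\rho,\quad |\theta|\asymp D,\qquad \|z'-\theta'm\|_\infty\lesssim\kappa\rho,\quad\|\theta'm_S\|\asymp D. \tag{7}$$

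**Step 3.** We show that the candidate $z$ yields exactly $P$. By (7),
$$|a_k|\ge0.9,\qquad P\subseteq R,\qquad |a_j|\lesssim\sqrt\kappa\rho/D\quad(j\in R). \tag{8}$$

*The regression model.* Let $\bar\beta$ be the mean of the three $\beta^e$, and let $\Gamma$ have columns $\gamma^e=\beta^e-\bar\beta$. By (2),
$$X_i=V_i+a\,u_i,\qquad u_i=(\gamma^{E_i})^\top V_i,$$
where the $V_i$ are i.i.d. copies of $X(\bar\beta)$, independent of the $E_i$. They are sub-Gaussian because $X(\bar\beta)=\frac13\sum_eX(\beta^e)$. Also $X_{iP}=V_{iP}$.

Averaging over $E_i$ gives $\mathsf E[W_i\mid V_i]=\Theta^{*\top}V_i$ with $\Theta^*=a_k\Gamma$. The rows of $\Theta^*$ vanish off $P$ and have norm at least $0.9\rho/\sqrt2>0.6\rho$ on $P$. Given the $V_i$, the errors $\xi_i=W_i-\Theta^{*\top}V_i$ are independent and centered, and
$$\|\xi_i\|\lesssim\omega_i:=|V_{ik}|+\textstyle\sum_e|(\gamma^e)^\top V_i| .$$
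The variables $\omega_i$ are sub-Gaussian. Below, bold symbols stack the $N$ observations as rows, and a single subscript selects columns.

*A variance bound.* We claim that
$$\sum_i\omega_i^2(V_{iP}^\top v)^2\lesssim N\|v\|^2\quad\text{for all }v\in\mathbb R^P. \tag{9}$$
By (T2) and a union bound over nonempty sets $I$ of rows, all submatrices satisfy
$$\|\mathbf V_{I,P}\|^2\lesssim s+|I|\log(3N/|I|)\lesssim s+\sqrt{|I|N}.$$
By Markov's inequality, $\sum_i\exp(c\,\omega_i^2)\lesssim N$ for a small constant $c$. So $I_t=\{i:\omega_i^2>t\}$ has size $O(N\exp(-ct))$, and is empty beyond some $t_0=O(\log N)$. The left side of (9) equals
$$\int_0^{t_0}\|\mathbf V_{I_t,P}\,v\|^2\,dt\lesssim(s\log N+N)\|v\|^2 .$$
Finally, $s\log N\lesssim N$. This follows from (5) if $N\le d^2$, and from $s\le d\le\sqrt N$ otherwise. This proves (9).

*The oracle fit.* Let $\Theta^o$ be the least squares fit supported on $P$, and let $A=\mathbf V_P^\top\mathbf V_P/N$. By (T2), $A$ has eigenvalues $\asymp1$. By (T1), $\|\mathbf V_j\|\lesssim\sqrt N$ for all $j$, so the vectors $b_j=A^{-1}\mathbf V_P^\top\mathbf V_j/N$ have norm $O(1)$.

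Condition on $\mathbf V$. Hoeffding's inequality, (9) and a union bound give
$$\|v^\top\mathbf V_P^\top\boldsymbol\xi\|/N\lesssim\kappa\rho \tag{10}$$
simultaneously for $v$ ranging over the $b_j$ and the columns of $A^{-1}$. Since $\Theta_P^o-\Theta_P^*=A^{-1}\mathbf V_P^\top\boldsymbol\xi/N$, we obtain $\|\Theta_j^o\|\ge\rho/2$ for all $j\in P$.

Let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf V_P$. The gradient of the squared loss at $\Theta^o$ vanishes on $P$. For $j\in R\setminus P$, its $j$th row is, up to sign,
$$\frac{\mathbf X_j^\top\Pi\boldsymbol\xi}N=\frac{\mathbf V_j^\top\boldsymbol\xi}N-\frac{b_j^\top\mathbf V_P^\top\boldsymbol\xi}N+a_j\frac{\mathbf u^\top\Pi\boldsymbol\xi}N .$$
The first two terms are $O(\kappa\rho)$ by (T1) and (10). Markov's inequality gives $\|\mathbf u\|\lesssim D\sqrt N$ and $\|\boldsymbol\xi\|_F\lesssim\sqrt N$, so the third is $O(\sqrt\kappa\rho)$ by (8). Every row of the gradient therefore has norm at most $\nu/2$.

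*Contraction.* Suppose the current set $T$ has $f=|T\triangle P|\le s$, as is true initially. Put $H=\hat\Theta-\Theta^o$. Comparing the objective at $\hat\Theta$ and at $\Theta^o$ gives
$$\frac{\|\mathbf X_RH\|_F^2}{2N}+\frac\nu2\sum_{j\in R\setminus(P\cup T)}\|H_j\|\le\nu\sum_{j\in T\triangle P}\|H_j\|\le\nu\sqrt f\,\|H\|_F .$$
As $|P\cup T|\le2s$, it follows that $\sum_j\|H_j\|\le4\sqrt s\|H\|_F$. The $X_i$ are i.i.d., centered and sub-Gaussian with covariance $\frac13\sum_e\Sigma^e$. So (T3), applied to each column of $H$, and (5) give $\|\mathbf X_RH\|_F^2/N\gtrsim\|H\|_F^2$. Thus $\|H\|_F\lesssim\nu\sqrt f$.

Each index misclassified by the updated $T$ has $\|H_j\|\ge\rho/4$. There are at most $O(\nu^2f/\rho^2)\le f/2$ such indices. The error count halves in each round, so the final set is $P$. It is not discarded, because $s\le3D^2/\rho^2\le g^2/(\kappa\rho^2)$.

**Step 4.** Now $J\supseteq S\cup P$ and $|J|\lesssim D^2/(\kappa\rho^2)$. Restrict everything to $J$. By (7),
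$$\|z-\theta a\|+\|z'-\theta'm\|\lesssim\sqrt\kappa D, \tag{11}$$
so $\|\Pi_z-\Pi_a\|$ and $\|\Pi_{z'}-\Pi_m\|$ are $O(\sqrt\kappa)$. By (T2), (6) and Lemma 2, each $\hat\Delta^{eh}$ has operator-norm error
$$O(\sqrt{|J|/N})\lesssim\sqrt\kappa\,D\tau\lesssim\sqrt\kappa\,\eta .$$
Since $\eta\lesssim D$, we have $\|\hat\Delta^{12}\|\gtrsim D$ and $\|\hat\Delta^{13}\|\lesssim D$, so $|\hat t|\lesssim1$. Comparing $\hat t$ with the minimizer in Lemma 2 gives $\|K\|\lesssim\eta$.

With $w=m^{13}-\hat t\,m$, we have $K=aw^\top+wa^\top+O(\sqrt\kappa\,\eta)$. Since $\Pi_aa=0$,
$$\|\Pi_zK\Pi_z\|\lesssim\sqrt\kappa\,\eta .$$
On the other hand, $\|\Pi_mw\|=\eta$, and $\|\Pi_ma\|=\|a\wedge m\|/\|m\|\gtrsim1$ by (6). Using $\|xy^\top+yx^\top\|\ge\|x\|\|y\|$,
$$\|\Pi_{z'}K\Pi_{z'}\|\ge\|\Pi_ma\|\,\eta-O(\sqrt\kappa\,\eta)\gtrsim\eta .$$
The procedure therefore picks $z$ and returns $P$.

**The variant.** Append $Y$ as coordinate $0$, with $a_0=1$ and $\beta^e_0=0$. Equation (2) still holds, so Lemma 1, Steps 1–3 and (11) apply, with $k_0=0\in J$. None of these uses the bound $N\ge(\kappa\rho\tau)^{-2}$.

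Let $\bar\Sigma=(\Sigma^1+\Sigma^2)/2$ and $\sigma^2=\operatorname{Var}\varepsilon_Y\le M$. Let $v^e$ equal $1$ in coordinate $0$ and $-\beta^e$ elsewhere. Without confounding, $\Sigma^ev^e=\operatorname{Cov}((Y,X),\varepsilon_Y)=\sigma^2a$. For $v=(v^1+v^2)/2$, this gives
$$\bar\Sigma v=\sigma^2a+\tfrac14\Delta\delta=\big(\sigma^2+\tfrac14\delta^\top\Sigma^1\delta\big)a .$$
Both $v$ and $\delta$ are supported on $J$. Hence $(\bar\Sigma_{JJ}^{-1}a_J)_0\gtrsim1$, whereas $(\bar\Sigma_{JJ}^{-1}m_J)_0=\delta_0=0$. By (T2), $\bar\Sigma_{JJ}$ is estimated with error $O(\sqrt\kappa)$. By (11), the statistic is then $\gtrsim D$ for $z$ and $O(\sqrt\kappa D)$ for $z'$. ∎

### B. Lower Bounds

**Theorem 3.** There are absolute constants $c,M_0>0$ with the following property. Let $d\ge4$, $M\ge M_0$ and $0<\tau\le\rho\le1/2$. Suppose an estimator returns $P$ with probability at least $0.9$ on every Gaussian model of $\mathcal C(d,\rho,\tau,M)$ in the setting considered.

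1. If $Y$ is observed and the models are unconfounded, then $n\ge c\rho^{-2}\log d$.
2. If $Y$ is hidden and the models are unconfounded, then $n\ge c(\rho\tau)^{-2}$.
3. If $Y$ is observed and confounding is allowed, then $n\ge c(\rho\tau)^{-2}$.

*Proof.* Let $(b^1,b^2,b^3)=(-\rho,\rho,\rho+\tau)$. Features not mentioned below are independent standard normals. Conditions 2 and 3 of Definition 1 are immediate in each construction. The joint covariance consists of an identity block and a $3\times3$ block that is continuous and positive definite on the compact set $0\le\tau\le\rho\le1/2$. So Condition 1 holds with an absolute $M_0$.

1. For each $j<d$, let $Y=b^eX_j+\varepsilon_Y$ and $X_d=Y+\varepsilon_d$, with standard normal noises. The Kullback–Leibler divergence of the full sample from that of the model with $b^e\equiv0$ is $\frac n2\sum_e(b^e)^2\le3n\rho^2$. Fano's inequality gives $0.9\log(d-1)\le3n\rho^2+\log2$.

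2. Let $Y=b^eX_1+\varepsilon_Y$ and $X_2=Y+\varepsilon_2$, with both noise variances equal to $(1-\rho^2)/2$. Then
$$\operatorname{Cov}(X_1,X_2)=\begin{pmatrix}1&b^e\\ b^e&1+\chi^e\end{pmatrix},\qquad \chi^e=(b^e)^2-\rho^2,$$
with determinant $1-\rho^2$. Exchanging the two features gives a model whose parent is $X_2$. The two laws of $X$ coincide in environments 1 and 2. In environment 3 we have $\chi^3\le3\rho\tau$, and the divergence per observation is
$$\frac{(\chi^3)^2}{2(1-\rho^2)}\le6\rho^2\tau^2 .$$
Success under both models requires total variation distance at least $0.8$. Pinsker's inequality gives $n\ge0.2(\rho\tau)^{-2}$.

3. Let $\xi\sim N(0,1-\rho^2)$ and $\zeta\sim N(0,1)$ be independent of each other and of $X_1$. Set
$$Y=(1+b^e)X_1+(\xi+\zeta),\qquad X_2=Y-X_1-\zeta .$$
Here $\zeta$ confounds $Y$ and its child, and $X$ has the same law as in part 2. Moreover, $Y=X_1+X_2+\zeta$ with $\zeta$ independent of $X$. The law of $Y$ given $X$ is thus unchanged when the two features are exchanged. The labels add nothing to the divergence, and the bound of part 2 applies. ∎

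Hiding $Y$ or allowing confounding can only make the problem harder. Theorems 2 and 3 therefore establish all four entries of the table in Section 1, up to constants depending on $M$.

**Remark 2.** For $\tau=\rho$, the unconfounded rate is $\rho^{-2}\log d$ with labels and $\rho^{-2}\log d+\rho^{-4}$ without them. Labels improve the order only when $\rho^{-2}\gg\log d$. The lower bound is stated for $\tau\le\rho$, and we do not claim that the second term is sharp for larger $\tau$. The constants are not optimized, and the procedure has not been evaluated on data.
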